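\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bsi}{\boldsymbol{\sigma}}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of the Stability of Posterior Ranks\\[3pt] in Triangular Fay-Herriot Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
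Rankings of small areas guide the allocation of public funds, so it matters how their posterior distribution changes when more areas enter a model. The main theorem of Chatterjee, Datta, Hou and Mandal compares Fay-Herriot models with $n_1<n_2$ areas. It states that the posterior probability of each ranking of the first $n_1$ areas changes by $O(n_1^{-1/2})$, and gives the same rate in Wasserstein distance for the scaled means. We give a short, elementary proof. Grouping the areas in pairs shows that every ranking has probability $O((3/4)^{n_1})$ in each model, so the two rank distributions need not be compared at all. A coupling gives the Wasserstein bound. We make explicit the conventions on which the theorem rests, and show by examples that it is false without them. In particular, the Wasserstein bound needs the two models to share their data. We also treat the fully Bayesian posterior and the companion Gromov-Wasserstein theorem.
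\end{abstract}

\noindent{\it Keywords:} anti-concentration; coupling; Fay-Herriot model; hierarchical Bayes; ranking; small area estimation

\section{Introduction}\label{intro}

Statistical agencies rank states, districts and hospitals using estimates that often rest on few observations. The model of Fay and Herriot (1979) improves such estimates by pooling information across areas. One consequence of pooling is that the inference about a given group of areas changes when other areas are added.

Chatterjee, Datta, Hou and Mandal (2024), abbreviated CDHM below, study this effect in a triangular array of Fay-Herriot models, which they call the $\Delta$-FH framework. Stage $n$ has $n$ areas, with means $\bth_n$ and rank vector $\bR_n$. For $n_1<n_2$, let $\bth_{n_2}^{(n_1)}$ and $\bR_{n_2}^{(n_1)}$ be the means and ranks of the first $n_1$ areas at stage $n_2$. Their main result, Theorem~7.1, asserts that the posterior probabilities satisfy
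\begin{equation}\label{rank}
\sup_{\bsi}\bigl|\PP[\bR_{n_1}=\bsi]-\PP[\bR_{n_2}^{(n_1)}=\bsi]\bigr|=O(n_1^{-1/2})
\end{equation}
almost surely, where $\bsi$ runs over the permutations of $\{1,\ldots,n_1\}$. When the regression means at the two stages differ by $O(n_1^{-1/2})$, it also asserts that almost surely
\begin{equation}\label{wass}
W_2\bigl(n_1^{-1/2}\bth_{n_1},\;n_1^{-1/2}\bth_{n_2}^{(n_1)}\bigr)=O(n_1^{-1/2}),
\end{equation}
where $W_2$ is the Wasserstein-2 distance between the posterior laws. A natural approach to \eqref{rank} is to show that the two posteriors are close in total variation. They need not be.

\begin{Example}[A common mean]\label{ex:tv}
Let all sampling and linking variances be $1$ and the true regression mean be $0$. Suppose stage $n$ uses the first $n$ terms of one sequence $Y_1,Y_2,\ldots$ and the regression mean $\beta_n=n^{-1/2}$. The posterior coordinates are independent $N((Y_i+\beta_n)/2,\,1/2)$. For $n_2=4n_1$, the two mean vectors of the first $n_1$ areas are at distance $1/4$. The total variation distance is therefore $2\Phi(\sqrt2/8)-1\approx0.14$ for every $n_1$, where $\Phi$ is the standard normal distribution function.
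\end{Example}

We bound the two probabilities in \eqref{rank} separately. Sort the areas by posterior mean and pair off neighbors. A ranking must specify the order within each pair, and these orders are independent, nearly fair coin tosses. Every ranking is thus exponentially unlikely, which gives \eqref{rank} with an exponential rate. For \eqref{wass}, we generate both posteriors from the same normal vector.

The hypotheses need some care. If Theorem~7.1 is read with only the assumptions named in its statement, both assertions are false. We prove \eqref{rank} under those assumptions and the boundedness and scaling conventions of the surrounding text. For \eqref{wass} we also use the rate for the variance component that CDHM invoke in their proof, and we require the stages to share their sampling variances and, up to a bounded error, their data. CDHM mention shared data only as a special case, but some such requirement is unavoidable.

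Section~\ref{review} reviews earlier work, and Section~\ref{results} states the conditions and results. Section~\ref{interp} shows why the conditions are needed, and Section~\ref{summary} concludes. Complete proofs are in the Supplement.

\section{Probabilities of rankings: a review}\label{review}

Laird and Louis (1989) developed empirical Bayes estimates of ranks. Klein, Wright and Wieczorek (2020) and Mogstad et al.\ (2024) constructed joint confidence sets for them. Hall and Miller (2010) determined how many of the extreme ranks can be recovered as the number of items grows.

The closest precedent for our argument is Dyer and Owen (2012, Corollary~2). To show that a long list of independent Poisson counts is unlikely to be correctly ordered, they multiplied probabilities over disjoint neighboring pairs. We use the same device; our contribution is to see that it settles \eqref{rank}. CDHM themselves remark, when discussing Monte Carlo output, that individual rank vectors have tiny probabilities, but they do not use this in their theory.

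Our other tools are also known. The Gaussian coupling is classical (Dowson and Landau, 1982), as is the removal of regression coefficients by error contrasts (Harville, 1974). Comparing two spaces through their distributions of pairwise distances appears in M\'emoli (2011).

\subsection{The CDHM approach}

CDHM condition on the hyperparameters and bound the left side of \eqref{rank} by the total variation distance, and then by the Hellinger distance. They expand the resulting quadratic form and log-determinants using posterior concentration, with much of the algebra omitted. Example~\ref{ex:tv} shows that this route cannot give \eqref{rank} in general. They give no separate argument for \eqref{wass}. Their companion Theorem~7.2 rests on the Gaussian Gromov-Wasserstein bound of Delon, Desolneux and Salmona (2022). We know of no other proof of either theorem.

\section{The $\Delta$-FH framework and the main results}\label{results}

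At stage $n$, independently for $i=1,\ldots,n$,
\[
Y_{n,i}\mid\theta_{n,i}\sim N(\theta_{n,i},D_{n,i}),\qquad
\theta_{n,i}\mid\bbe_n,A_n\sim N(\bx_{n,i}^T\bbe_n,A_n).
\]
The variances $D_{n,i}$ and the $n\times p$ matrix $\bX_n$ with rows $\bx_{n,i}^T$ are known. Different stages may be dependent in any way. As in the proofs of CDHM, ``posterior'' means the law of $\bth_n$ given $(\bY_n,\bbe_n,A_n)$, where the values $(\bbe_n,A_n)$ may depend on the data. We call the law given $\bY_n$ alone the \emph{marginal posterior}.

We write $|\cdot|$ for the Euclidean norm, and a superscript $(m)$ selects the first $m$ entries or rows. Limits are taken as $n_1\to\infty$, along an arbitrary nonrandom sequence $n_2=n_2(n_1)>n_1$. Constants in almost sure bounds may depend on the sample point. We take $\bR_{n_2}^{(n_1)}$ to be the rank vector of $\bth_{n_2}^{(n_1)}$. Reading it as the first $n_1$ entries of $\bR_{n_2}$ only shrinks the event $\{\bR_{n_2}^{(n_1)}=\bsi\}$, so our bounds cover that reading too.

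\medskip\noindent\textbf{Assumption-A} (CDHM): For large $n$, $\bX_n$ has rank $p$, and the diagonal entries of the projection onto its column space are uniformly $O(n^{-1})$. The data at each stage follow the model with true values $\bbe_\infty\in\mathbb{R}^p$ and $A_\infty>0$.

\medskip\noindent We give labels to three conventions that CDHM use alongside this assumption.
\begin{itemize}
\item[(C1)] There are positive constants with $d_-\le D_{n,i}\le d_+$ and $A_n\ge\delta$.
\item[(C2)] $|\bX_n\bbe_\infty|+|\bX_n\bbe_n|=O(n^{1/2})$ almost surely.
\item[(C3)] $A_n-A_\infty=O(n^{-1/2})$ almost surely.
\end{itemize}
They impose (C1) at the start of their Section~S.6. Condition (C2) is our formal version of their stipulation, in Section~7, that $n^{-1/2}\bth_n$ be $O_P(1)$. It holds, for instance, if the covariates and the sequence $\bbe_n$ are bounded. They use (C3) in the proof of Theorem~7.1. We do not need it for \eqref{rank}.

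\begin{Theorem}\label{main}
Suppose Assumption-A, (C1) and (C2) hold.
\begin{itemize}
\item[(a)] Almost surely, for all large $n_1$ and all $\bsi$, both $\PP[\bR_{n_1}=\bsi]$ and $\PP[\bR_{n_2}^{(n_1)}=\bsi]$ are at most $(3/4)^{n_1-1}$. In particular, \eqref{rank} holds.
\item[(b)] Suppose also that (C3) holds, that $D_{n_2,i}=D_{n_1,i}$ for $i\le n_1$, and that
\begin{equation}\label{extra}
|\bX_{n_1}\bbe_{n_1}-\bX_{n_2}^{(n_1)}\bbe_{n_2}|=O(1)\quad\text{almost surely}.
\end{equation}
Then, almost surely, \eqref{wass} holds if and only if $|\bY_{n_1}-\bY_{n_2}^{(n_1)}|=O(1)$. In particular, it holds when $\bY_{n_2}^{(n_1)}=\bY_{n_1}$.
\end{itemize}
\end{Theorem}

CDHM assume that the vector in \eqref{extra} is $O(n_1^{-1/2})$. This implies \eqref{extra}, whether it is meant in norm or uniformly in the coordinates. If each stage extends the previous one, our bounds are uniform over $n_2>n_1$, provided in (b) that \eqref{extra} is.

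The bound in (a) is uniform over hyperparameters that satisfy (C1) and (C2) with given constants. By averaging, \eqref{rank} holds for the marginal posterior under any prior for which these conditions fail with posterior probability $O(n^{-1/2})$. For the prior used in the applications of CDHM, no concentration needs to be assumed.

\begin{Proposition}\label{hb}
Suppose Assumption-A holds, $d_-\le D_{n,i}\le d_+$, and $|\bX_n\bbe_\infty|=O(n^{1/2})$. Give $(\bbe,A)\in\mathbb{R}^p\times(0,\infty)$ the prior density $(\bar D_n+A)^{-1/2}$, where $\bar D_n=n^{-1}\sum_iD_{n,i}$. Under the marginal posterior, both probabilities in \eqref{rank} are almost surely $O(e^{-cn_1})$, uniformly in $\bsi$, for some $c>0$.
\end{Proposition}

The companion theorem compares laws on spaces of different dimensions. Following Delon et al.\ (2022), let $GW^2$ be the infimum of $\EE(|\xi_1-\xi_1'|^2-|\xi_2-\xi_2'|^2)^2$ over couplings $(\xi_1,\xi_2)$ of the two laws, where $(\xi_1',\xi_2')$ is an independent copy. Put
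\[
L_n=n^{-1}\sum_{i=1}^n\frac{D_{n,i}}{A_\infty+D_{n,i}}.
\]

\begin{Theorem}\label{gw}
Under (C1) and (C3), the posterior laws almost surely satisfy
\[
GW\bigl(n_1^{-1/2}\bth_{n_1},\;n_2^{-1/2}\bth_{n_2}\bigr)=2A_\infty|L_{n_1}-L_{n_2}|+O(n_1^{-1/2}).
\]
\end{Theorem}

Assumption-B of CDHM requires nested sampling variances and convergence of $L_n$, so under it the distance tends to zero. The rate $O(n_1^{-1/2})$ stated in their Theorem~7.2 holds exactly when $L_{n_1}-L_{n_2}=O(n_1^{-1/2})$. Theorem~\ref{gw} can also be deduced from the upper and lower bounds of Delon et al.\ (2022). Our proof needs only a variance calculation.

\section{Interpretation of the results and conditions}\label{interp}

Theorem~\ref{main}(a) holds even if the two stages use independent data. Thus \eqref{rank} reflects how thinly the posterior is spread over rankings, and is not evidence that the stages rank the areas alike.

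The examples below show that the printed statements cannot be proved without further conditions. All satisfy Assumption-A, with $p=1$ and $A_\infty=1$. Unless stated otherwise, $D_{n,i}=x_{n,i}=1$, $\beta_\infty=0$, and the hyperparameters are known, a case that CDHM allow.

\begin{Example}[Without scaling]
Let $x_{n,i}=(-1)^nni$ and $\beta_\infty=1$. The leverages are at most $3/n$, but (C2) fails. By \eqref{chi} in the Supplement, the posterior means are $x_{n,i}+O(n^{1/2})$, uniformly in $i$, almost surely. The posterior variances are $1/2$. For large $n$, posterior probability at least $1-n\Phi(-n/2)$ falls on the increasing order if $n$ is even, and on the decreasing order if $n$ is odd. With $n_2=n_1+1$, the left side of \eqref{rank} tends to $1$.
\end{Example}

\begin{Example}[Without shared data]
Let the stages be independent, so that the differences $Y_{n_1,i}-Y_{n_2,i}$ are independent $N(0,4)$. Conditions (C1)--(C3) hold and the regression means agree exactly. The two posteriors are translates of each other. The distance in \eqref{wass} equals $|\bY_{n_1}-\bY_{n_2}^{(n_1)}|/(2n_1^{1/2})$, which tends to $1$.
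\end{Example}

\begin{Example}[An unknown variance component]
Let stage $n$ use the first $n$ terms of an independent $N(0,2)$ sequence, and put $S_n=\sum_{i\le n}Y_i^2$. Give $A$ the prior $(1+A)^{-1/2}$. Then $B=1/(1+A)$ has posterior density $f_n(b)\propto b^{(n-3)/2}e^{-bS_n/2}$ on $(0,1)$. Its mode tends to $1/2$, so eventually $f_n$ decreases on $[3/4,1]$ and $f_n(1)\le4$. Integration by parts gives the posterior mean
\[
\hat B_n=\{n-1-2f_n(1)\}/S_n=n/S_n+O(n^{-1}).
\]
The marginal posterior mean of $\bth_n$ is $(1-\hat B_n)\bY_n$, so the distance in \eqref{wass} is at least $|\hat B_{n_1}-\hat B_{n_2}|(S_{n_1}/n_1)^{1/2}$. Take $n_2=n_1^2$. The law of the iterated logarithm gives $\hat B_{n_2}-1/2=o(n_1^{-1/2})$ and $\limsup n_1^{1/2}|\hat B_{n_1}-1/2|=\infty$ almost surely. Hence \eqref{wass} can fail for a marginal posterior. The same lower bound, with $1/(1+A_n)$ in place of $\hat B_n$ and $A_n=1+n^{-1/4}$, shows that (C3) cannot be dropped from Theorem~\ref{main}(b).
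\end{Example}

\begin{Example}[Slowly converging sampling variances]
Choose $D_{n,i}=D_i$ with $D_i/(1+D_i)=1/2+i^{-1/4}/4$. Then $L_n=1/2+(1/3+o(1))n^{-1/4}$, so Assumption-B holds. For $n_2=16n_1$, Theorem~\ref{gw} gives $GW=(1/3+o(1))n_1^{-1/4}$.
\end{Example}

\section{Summary and conclusions}\label{summary}

The rank bound of CDHM holds, at an exponential rate, because no single ranking carries appreciable posterior mass. Its proof needs no distance between posteriors, no expansion and no convergence of the hyperparameters. The two transport bounds do compare the stages, and Theorems~\ref{main}(b) and~\ref{gw} identify the agreement between stages that they require.

\section*{Supplementary Materials}

Section~S.1.1 records the posterior and one size estimate. Section~S.1.2 proves Theorem~\ref{main}. Section~S.1.3 proves Proposition~\ref{hb} and Theorem~\ref{gw}, neither of which is needed for the main theorem.

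\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Chatterjee, S., G. S. Datta, Y. Hou, and A. Mandal (2024). Credible sets of overall ranking of entities. arXiv:2401.01833. Numbering follows the revised version with the $\Delta$-FH framework in Section~7.
\item Delon, J., A. Desolneux, and A. Salmona (2022). Gromov-Wasserstein distances between Gaussian distributions. \emph{Journal of Applied Probability} 59, 1178--1198.
\item Dowson, D. C. and B. V. Landau (1982). The Fr\'echet distance between multivariate normal distributions. \emph{Journal of Multivariate Analysis} 12, 450--455.
\item Dyer, J. S. and A. B. Owen (2012). Correct ordering in the Zipf-Poisson ensemble. \emph{Journal of the American Statistical Association} 107, 1510--1517. Numbering follows arXiv:1101.2481.
\item Fay, R. E. and R. A. Herriot (1979). Estimates of income for small places: an application of James-Stein procedures to census data. \emph{Journal of the American Statistical Association} 74, 269--277.
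\item Hall, P. and H. Miller (2010). Modeling the variability of rankings. \emph{The Annals of Statistics} 38, 2652--2677.
\item Harville, D. A. (1974). Bayesian inference for variance components using only error contrasts. \emph{Biometrika} 61, 383--385.
\item Klein, M., T. Wright, and J. Wieczorek (2020). A joint confidence region for an overall ranking of populations. \emph{Journal of the Royal Statistical Society, Series C} 69, 589--606.
\item Laird, N. M. and T. A. Louis (1989). Empirical Bayes ranking methods. \emph{Journal of Educational Statistics} 14, 29--46.
\item M\'emoli, F. (2011). Gromov-Wasserstein distances and the metric approach to object matching. \emph{Foundations of Computational Mathematics} 11, 417--487.
\item Mogstad, M., J. P. Romano, A. M. Shaikh, and D. Wilhelm (2024). Inference for ranks with applications to mobility across neighbourhoods and academic achievement across countries. \emph{The Review of Economic Studies} 91, 476--518.
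\end{list}

\clearpage
\begin{center}{\Large\bf Supplementary Materials}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Theoretical details}

Throughout, $m=n_1$, and $n$ stands for either $n_1$ or $n_2$.

\subsection{Posterior distribution details}

Put $\bmu_n=\bX_n\bbe_n$ and $B_{n,i}=D_{n,i}/(A_n+D_{n,i})$. By normal conjugacy, the posterior coordinates are independent normals with means and variances
\[
\nu_{n,i}=B_{n,i}\mu_{n,i}+(1-B_{n,i})Y_{n,i},\qquad
\gamma_{n,i}=(A_n^{-1}+D_{n,i}^{-1})^{-1}.
\]
Under (C1) we have $v\le\gamma_{n,i}\le d_+$, where $v=(\delta^{-1}+d_-^{-1})^{-1}$.

The projection in Assumption-A fixes $\bX_n\bbe$, and the squared norm of its $i$th row is its $i$th diagonal entry. So by the Cauchy-Schwarz inequality there is a constant $K$ with
\begin{equation}\label{lev}
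\max_i|\bx_{n,i}^T\bbe|\le Kn^{-1/2}|\bX_n\bbe|\quad\text{for all }\bbe.
\end{equation}
The errors $\be_n=\bY_n-\bX_n\bbe_\infty$ have independent centered normal entries with variances at most $A_\infty+d_+$. Since $\PP[\chi_m^2>2m]\le e^{-m/2}\EE e^{\chi_m^2/4}=(2/e)^{m/2}$, the Borel-Cantelli lemma gives
\begin{equation}\label{chi}
|\be_n^{(m)}|=O(m^{1/2})\quad\text{and}\quad|\be_n|=O(n^{1/2})\quad\text{almost surely}.
\end{equation}
By (C2) and \eqref{lev}, the entries of $\bmu_n$ and $\bX_n\bbe_\infty$ are uniformly bounded. Hence
\begin{equation}\label{size}
|\bmu_n^{(m)}|+|\bY_n^{(m)}|=O(m^{1/2})\quad\text{almost surely}.
\end{equation}

\subsection{Proof of the main theorem}

\begin{Proposition}\label{pair}
Let $\xi_1,\ldots,\xi_m$, $m\ge2$, be independent normal variables with variances at least $v>0$ and means in an interval of length $w$. Put $k=\lfloor m/2\rfloor$. Then every ranking of these variables has probability at most $\Phi\bigl(w/(k\sqrt{2v})\bigr)^k$.
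\end{Proposition}

\begin{proof}
Relabel the variables so that their means are nondecreasing. The gaps $g_j=\EE(\xi_{2j}-\xi_{2j-1})$, $j\le k$, are nonnegative and sum to at most $w$. A ranking prescribes the signs of the $k$ independent differences $\xi_{2j}-\xi_{2j-1}$, and either sign of the $j$th has probability at most $\Phi(g_j/\sqrt{2v})$. By the arithmetic-geometric mean inequality and the concavity of $\Phi$ on $[0,\infty)$,
\[
\prod_{j=1}^k\Phi\Bigl(\frac{g_j}{\sqrt{2v}}\Bigr)
\le\Bigl\{\frac1k\sum_{j=1}^k\Phi\Bigl(\frac{g_j}{\sqrt{2v}}\Bigr)\Bigr\}^k
\le\Phi\Bigl(\frac{w}{k\sqrt{2v}}\Bigr)^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) Each $\nu_{n,i}$ lies between $\mu_{n,i}$ and $Y_{n,i}$. By \eqref{size}, Proposition~\ref{pair} applies to $\bth_n^{(m)}$ at either stage with $w=O(m^{1/2})$. Then $\Phi(w/(k\sqrt{2v}))\to1/2$, so for large $m$ every ranking has probability at most $(9/16)^k\le(3/4)^{m-1}$.

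\smallskip
(b) Use unprimed symbols for stage $n_1$ and primed symbols for the first $m$ coordinates of stage $n_2$. Generate both posteriors from the same independent standard normals $Z_i$, as $\nu_i+\sqrt{\gamma_i}Z_i$ and $\nu_i'+\sqrt{\gamma_i'}Z_i$. For the distance $W_2$ in \eqref{wass}, this coupling gives the upper bound, and Jensen's inequality the lower bound, in
\[
|\bnu-\bnu'|^2\le mW_2^2\le|\bnu-\bnu'|^2+\sum_{i=1}^m\bigl(\sqrt{\gamma_i}-\sqrt{\gamma_i'}\bigr)^2.
\]
As functions of $A\ge\delta$, the quantities $B_i$ and $\sqrt{\gamma_i}$ have Lipschitz constants at most $1/d_-$ and $1/(2\sqrt v)$. By (C3), they change by $O(m^{-1/2})$ between the stages, uniformly in $i$. The last sum is therefore $O(1)$, and \eqref{wass} is equivalent to $|\bnu-\bnu'|=O(1)$. With $\bB=\operatorname{diag}(B_i)$,
\[
\bnu-\bnu'=\bB(\bmu-\bmu')+(\bB-\bB')(\bmu'-\bY')+(\mathbf{I}-\bB)(\bY-\bY').
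\]
The first term is bounded in norm by \eqref{extra}. The second has norm $O(m^{-1/2})\,O(m^{1/2})=O(1)$ by \eqref{size}. Since $\delta/(\delta+d_+)\le1-B_i\le1$, the third is bounded if and only if $|\bY-\bY'|$ is.
\end{proof}

\subsection{Proofs of the additional results}

\begin{proof}[Proof of Proposition~\ref{hb}]
We drop the subscript $n$, and put $\mathbf{D}=\operatorname{diag}(D_i)$, $\bV=A\mathbf{I}+\mathbf{D}$ and $\delta=A_\infty/4$. We show that, outside a set of $(\bbe,A)$ whose posterior probability is exponentially small in $n$, we have $A\ge\delta$ and $\max_{i\le m}|\nu_i|=O(m^{1/2})$ uniformly. The proof of Theorem~\ref{main}(a) applies to all such $(\bbe,A)$, and averaging gives the result because $n\ge m$.

\smallskip
\emph{The variance.} Let the columns of $\mathbf{Q}$ be an orthonormal basis of the orthogonal complement of the column space of $\bX$, chosen so that $\mathbf{Q}^T\mathbf{D}\mathbf{Q}$ is diagonal, with entries $d_-\le\lambda_1\le\cdots\le\lambda_{n-p}\le d_+$. Integrating the $N(\bX\bbe,\bV)$ likelihood over $\bbe$ leaves a constant multiple of the density of $\mathbf{z}=\mathbf{Q}^T\bY$, whose entries are independent $N(0,A+\lambda_j)$. In particular, the posterior is proper for $n\ge p+2$. The logarithm $\ell(A)$ of this density satisfies
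\[
2\ell'(A)=\sum_{j=1}^{n-p}\frac{A_\infty-A+u_j}{(A+\lambda_j)^2},\qquad u_j=z_j^2-A_\infty-\lambda_j.
\]
Under the true model, the $u_j$ are independent and centered, with bounded fourth moments. Let $M=\max_r|\sum_{j\le r}u_j|$. Doob's inequality gives $\EE M^4\le(4/3)^4\EE(\sum_ju_j)^4=O(n^2)$, so $M=o(n)$ almost surely by the Borel-Cantelli lemma. The weights $(A+\lambda_j)^{-2}$ are nonincreasing in $j$, so summation by parts bounds the contribution of the $u_j$ by $M/d_-^2$, for every $A$. Hence, for some $c_1>0$ and all large $n$, we have $\ell'\ge c_1n$ on $(0,2\delta]$. The posterior density $f$ of $A$ then satisfies
\[
f(A)\le(1+\delta/d_-)^{1/2}e^{-c_1\delta n}f(A+\delta),\qquad0<A<\delta.
\]
Integrating gives $\PP[A<\delta\mid\bY]=O(e^{-c_1\delta n})$.

\smallskip
\emph{The means.} Given $A$ and $\bY$, the density of $\bbe$ is proportional to
\[
\exp\bigl\{-\tfrac12|\bV^{-1/2}\be-\bV^{-1/2}\bX(\bbe-\bbe_\infty)|^2\bigr\}.
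\]
So $\bV^{-1/2}\bX(\bbe-\bbe_\infty)$ is an orthogonal projection of $\bV^{-1/2}\be$ plus a vector whose squared norm is $\chi_p^2$. That squared norm exceeds $n$ with probability at most $2^{p/2}e^{-n/4}$. Otherwise,
\[
|\bX(\bbe-\bbe_\infty)|\le(A+d_+)^{1/2}\bigl(d_-^{-1/2}|\be|+n^{1/2}\bigr).
\]
As $B_i\le\{d_+/(A+d_+)\}^{1/2}$, equations \eqref{lev} and \eqref{chi} give $B_i|\bx_i^T(\bbe-\bbe_\infty)|=O(1)$, uniformly in $i$, $A$ and these $\bbe$. The same two equations now show that
\[
\nu_i=\bx_i^T\bbe_\infty+(1-B_i)e_i+B_i\bx_i^T(\bbe-\bbe_\infty)
\]
is $O(m^{1/2})$ uniformly for $i\le m$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gw}]
Let $t_n=n^{-1}\sum_i\gamma_{n,i}$. The squared distance between two independent posterior draws of $n^{-1/2}\bth_n$ has the law of $2n^{-1}\sum_i\gamma_{n,i}Z_i^2$. Its mean is $2t_n$ and its variance is at most $8d_+^2/n$. The triangle inequality in $L^2$, applied to any coupling, therefore gives
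\[
\bigl|GW-2|t_{n_1}-t_{n_2}|\bigr|\le\sqrt8\,d_+\bigl(n_1^{-1/2}+n_2^{-1/2}\bigr).
\]
The map $A\mapsto AD/(A+D)$ is $1$-Lipschitz, so $|t_n-A_\infty L_n|\le|A_n-A_\infty|$. This is $O(n^{-1/2})$ by (C3), and the theorem follows.
\end{proof}

\end{document}
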